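# A short convergence proof for the spectral gradient projection method for nonlinear monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Zhou proved that their spectral gradient projection method converges to a zero of any monotone, Lipschitz continuous mapping $F:\mathbb R^n\to\mathbb R^n$ that has a zero. We give a short, self-contained proof of their full theorem. It shows directly that each step is at least a fixed multiple of the residual, and it needs no case analysis or argument by contradiction. A second short argument shows that the theorem remains true, for the same algorithm, when Lipschitz continuity is weakened to continuity.

*MSC:* 90C25; 90C33; 65H10

*Keywords:* Spectral gradient method; Monotone equations; Projection method; Global convergence

## 1. Introduction

This paper concerns the system

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge 0$ for all $x,y$. Solodov and Svaiter [8] solved (1.1) by projecting each iterate onto a hyperplane that separates it from the solutions. Zhang and Zhou [10] combined this projection with a regularized Barzilai–Borwein step [2]. They proved global convergence when $F$ is Lipschitz continuous and (1.1) has a solution [10, Theorem 3.2].

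The proof in [10] follows [8]. It estimates the search direction $d_k$ from both sides, bounds three auxiliary sequences, and deduces that $\alpha_k\|d_k\|\to0$, where $\alpha_k$ is the steplength. It then separates two cases and excludes one by passing to the limit in a rejected line search test. The same plan is used for a general class of directions in [5, Lemma 4.2 and Theorem 4.1].

A known shortcut replaces that last limit by a lower bound on $\alpha_k$, obtained by the classical backtracking argument of Armijo [1]. A recent version, for a related method, is [4, Lemmas 7–9 and Theorem 2]. It still uses the two-sided estimate of $d_k$ and the limit $\alpha_k\|d_k\|\to0$.

Lower bounds on the steplength also yield convergence rates. Linear rates under additional assumptions are studied in [5,7]. Kimiaei, Shabani and Breuß [6] obtain a best-iterate residual rate $O(k^{-1/2})$ for monotone Lipschitz equations with rescaled and safeguarded directions. For variational inequalities, the idea of bounding the progress of a projection step below by the residual appears already in Solodov and Tseng [9].

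Here we eliminate $\alpha_k$ and $d_k$ in favour of the single scalar that multiplies $-F(x_k)$. A lower bound on this scalar gives

$$\|x_{k+1}-x_k\|\ge c\,\|F(x_k)\|,$$

and the theorem follows at once. The ingredients are standard, and we claim no priority for inequalities of this type. The simplification is that the remaining steps of the proofs above become unnecessary.

We also show that continuity of $F$ can replace Lipschitz continuity. Convergence without a Lipschitz condition is known for methods whose directions are safeguarded or assumed to be of sufficient descent [3–5]. The direction of [10] need not have this property when $F$ is merely continuous, and we have not found the result for it in the literature.

Section 2 recalls the algorithm. Section 3 proves the theorem of Zhang and Zhou, and Section 4 removes the Lipschitz assumption. No result from the references is used in the proofs.

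## 2. Algorithm

Throughout, $F$ is continuous and monotone. We write $g_k=F(x_k)$ and $s_k=x_{k+1}-x_k$.

**Algorithm 1** (Zhang and Zhou [10]).

*Step 0:* Take $x_0\in\mathbb R^n$, $\beta,\sigma\in(0,1)$ and $r>0$. Set $k=0$.

*Step 1:* Let $d_k=-\theta_kg_k$, where $\theta_0=1$ and, for $k\ge1$,

$$\theta_k=\frac{\|s_{k-1}\|^2}{\langle y_{k-1},s_{k-1}\rangle},\qquad y_{k-1}=g_k-g_{k-1}+rs_{k-1}. \tag{2.1}$$

If $d_k=0$, stop.

*Step 2:* Let $z_k=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ satisfying

$$-\langle F(x_k+\alpha d_k),d_k\rangle\ge\sigma\alpha\|d_k\|^2. \tag{2.2}$$

*Step 3:* Put

$$x_{k+1}=x_k-\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}\,F(z_k). \tag{2.3}$$

Increase $k$ by one and return to Step 1.

**Remarks.** (i) If $s_{k-1}\ne0$, monotonicity gives $\langle y_{k-1},s_{k-1}\rangle\ge r\|s_{k-1}\|^2$, so $0<\theta_k\le1/r$. Thus the algorithm stops exactly when $g_k=0$.

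(ii) In the variable $t=\alpha\theta_k$, the test (2.2) reads

$$\langle F(x_k-tg_k),g_k\rangle\ge\sigma t\|g_k\|^2. \tag{2.4}$$

Step 2 tries $t=\theta_k,\beta\theta_k,\beta^2\theta_k,\dots$ and accepts the first value $t_k$ that passes. Such a value exists by continuity when $g_k\neq0$, and $z_k=x_k-t_kg_k$.

(iii) By (2.4), $\langle F(z_k),x_k-z_k\rangle=t_k\langle F(z_k),g_k\rangle>0$. Hence $F(z_k)\ne0$, and $x_k-x_{k+1}$ is a positive multiple of $F(z_k)$. In particular $s_k\neq0$, so the algorithm is well defined by induction. Taking norms in (2.3) gives

$$\|F(z_k)\|\,\|s_k\|=t_k\langle F(z_k),g_k\rangle\ge\sigma t_k^2\|g_k\|^2. \tag{2.5}$$

## 3. Convergence property

We begin with the projection inequality of Solodov and Svaiter [8], including its proof.

**Lemma 3.1.** *If $F(\bar x)=0$, then every step of Algorithm 1 satisfies*

$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\|x_{k+1}-x_k\|^2. \tag{3.1}$$

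**Proof.** By (2.3), $\langle F(z_k),x_{k+1}-z_k\rangle=0$, so

$$\langle F(z_k),x_{k+1}-\bar x\rangle=\langle F(z_k)-F(\bar x),z_k-\bar x\rangle\ge0.$$

By Remark (iii), $\langle x_k-x_{k+1},x_{k+1}-\bar x\rangle\ge0$. Expanding $\|(x_k-x_{k+1})+(x_{k+1}-\bar x)\|^2$ gives (3.1). □

The next statement is Theorem 3.2 of [10].

**Theorem 3.2.** *Let $F$ be monotone and Lipschitz continuous, let (1.1) have a solution, and let $\{x_k\}$ be generated by Algorithm 1. Then (3.1) holds for every solution $\bar x$, and $\{x_k\}$ is bounded. Either the algorithm stops at a solution, or $\{x_k\}$ is infinite, $\|x_{k+1}-x_k\|\to0$, and $\{x_k\}$ converges to a solution.*

**Proof.** Lemma 3.1 gives (3.1) and hence boundedness. By Remark (i), a finite sequence ends at a solution. Let the sequence be infinite. Summing (3.1) gives $\sum_k\|s_k\|^2<\infty$, so $s_k\to0$.

Let $L$ be a Lipschitz constant of $F$, and put $M=L+r+1$. By (2.1), $\theta_k\ge1/M$ for all $k$. The left side of (2.4) is at least $(1-Lt)\|g_k\|^2$, so every $t\in(0,1/M]$ passes the test. The trial values start at or above $1/M$ and shrink by the factor $\beta$, so they cannot skip the interval $(\beta/M,1/M]$. Therefore $t_k>\tau:=\beta/M$.

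Since $\|F(z_k)\|\le(1+Lt_k)\|g_k\|$ and $t^2/(1+Lt)$ increases for $t>0$, (2.5) gives

$$\|s_k\|\ge\frac{\sigma t_k^2}{1+Lt_k}\,\|g_k\|\ge c\,\|g_k\|,\qquad c=\frac{\sigma\tau^2}{1+L\tau}. \tag{3.2}$$

Thus $F(x_k)\to0$, and an accumulation point $\hat x$ of the bounded sequence $\{x_k\}$ is a solution. By (3.1) with $\bar x=\hat x$, the distances $\|x_k-\hat x\|$ are nonincreasing. A subsequence of them tends to zero, so $x_k\to\hat x$. □

**Remarks.** (iv) Unlike the arguments in [4,5,10] described in Section 1, this proof uses no upper bound on $\|d_k\|$, no boundedness of $\{z_k\}$ or $\{F(z_k)\}$, and no limit $\alpha_k\|d_k\|\to0$. It never examines a rejected trial point.

(v) Under the assumptions of Theorem 3.2, summing (3.1) and using (3.2) also gives, after $k\ge1$ steps,

$$\min_{0\le j<k}\|F(x_j)\|\le\frac{\|x_0-\bar x\|}{c\sqrt k}$$

for every solution $\bar x$. This is the order obtained in [6] for safeguarded directions.

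## 4. Convergence without Lipschitz continuity

If $F$ is only continuous, $\theta_k$ need not be bounded away from zero. We use instead the inequality

$$\|s_{k-1}\|\le\theta_k\|y_{k-1}\|, \tag{4.1}$$

which follows from (2.1) by the Cauchy–Schwarz inequality. We apply it at iterations where the step is no longer than the preceding one.

**Theorem 4.1.** *Let $F:\mathbb R^n\to\mathbb R^n$ be monotone and continuous, and let (1.1) have a solution. Then all conclusions of Theorem 3.2 hold.*

**Proof.** The Lipschitz condition was used only to show that an infinite sequence $\{x_k\}$ has an accumulation point that solves (1.1). It suffices to find such a point.

The positive numbers $\|s_k\|$ tend to zero, so $\|s_k\|\le\|s_{k-1}\|$ for infinitely many $k\ge1$. Since $\{x_k\}$ is bounded and $0<t_k\le1/r$ for $k\geq1$, we can choose a subsequence of these indices along which $x_k\to\hat x$ and $t_k\to\hat t$. All limits below are taken along this subsequence. We have $x_{k-1}=x_k-s_{k-1}\to\hat x$, hence $y_{k-1}\to0$. Also $z_k\to\hat x-\hat tF(\hat x)$.

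Suppose that $F(\hat x)\ne0$. The left side of (2.5) tends to zero, so $\hat t=0$ and $z_k\to\hat x$. At $t=t_k/\beta$, the left side of (2.4) tends to $\|F(\hat x)\|^2>0$ and the right side tends to zero. So, for large $k$ in the subsequence, $t_k/\beta$ passes the test and cannot have been a rejected trial value. Hence $t_k=\theta_k$.

For these $k$, the equality in (2.5), the bound $\|s_k\|\le\|s_{k-1}\|$ and (4.1) give

$$\langle F(z_k),g_k\rangle=\|F(z_k)\|\,\frac{\|s_k\|}{\theta_k}\le\|F(z_k)\|\,\|y_{k-1}\|.$$

In the limit, $\|F(\hat x)\|^2\le0$, a contradiction. Thus $F(\hat x)=0$. □

**Example.** Take $n=1$, $F(x)=x^{1/3}$ and $x_0>0$. In one dimension (2.3) gives $x_{k+1}=z_k$, and (2.4) shows inductively that $0<x_{k+1}<x_k$. By Theorem 4.1, $x_k\to0$. The mean value theorem gives

$$1/\theta_k\ge r+\tfrac13\,x_{k-1}^{-2/3}\to\infty.$$

Hence no fixed $\delta>0$ satisfies $\langle g_k,d_k\rangle\le-\delta\|g_k\|^2$ for all $k$. This is the sufficient descent condition on which the analyses in [4,5] rely, so Theorem 4.1 covers sequences to which they do not apply.
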